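# When Does a Moment Memory Forget? An All-or-Nothing Context Length for In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

How long must a prompt be before a moment memory loses information? In fixed dimension, complete degree-$P$ moments are known to retain only a polynomial part $J_P$ of the noise Fisher information $I_f$. We let the dimension $d$ grow and show that the loss occurs all at once. For Gaussian covariates and every $P\ge3$, the critical context length is $N_*=d^{P-1}/P!$. Below $N_*$, the moments are exactly sufficient. Above $(1+\eta)N_*$, they retain $J_P+o(1)$ per record, even when stored exactly and read by an arbitrary measurable decoder. The Bayes risk and the local limit experiments change at the same point. Two percent more examples can therefore multiply the optimal risk by an arbitrarily large factor, under noise arbitrarily close to Gaussian. The lossless side follows from tensor identifiability. For the other side, we prove a central limit theorem conditional on all the moments, in a regime where they fix nearly every degree of freedom of the prompt.

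## 1 Introduction

A linear attention layer with a polynomial feature map compresses its prompt into empirical moments. With affine keys and values and features of degree $P-1$, its state is a function of the moments through degree $P$. Second-order Taylor attention (Arora et al., 2024) corresponds to $P=3$.

Anonymous (2027) determined what such a memory retains in linear regression when the dimension is fixed and the context length grows. The answer is $J_P$, the squared norm of the noise score projected onto polynomials of degree $P-1$. In high dimension, however, the memory has about $d^P/P!$ entries, and a short prompt fits inside it. This raises a question that the fixed-dimensional limit cannot see: *at what context length is the rest of the score lost, and how gradually?*

A prompt has about $Nd$ entries, so memory and prompt have the same size at $N_*=d^{P-1}/P!$. At $N=1.01N_*$, the memory still imposes 99 exact equations for every 100 unknowns. One might expect an unrestricted decoder to keep most of the information, and to approach $J_P$ only as $N/N_*\to\infty$.

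We prove that it keeps none of the excess. The retained information per record falls from $I_f$ to $J_P$ at $N_*$, with no intermediate phase on this scale. Under Laplace noise, the optimal risk of a degree-three memory doubles as the context passes $d^2/6$. The same transition holds for logistic and other single-index models.

The proof constructs motions of the covariates that preserve every stored moment. Their Gaussian divergences approximate the nonpolynomial part of the score, and such divergences are orthogonal to every function of the memory. The approximation error follows a scalar recursion that contracts for all $N>N_*$.

## 2 Related Work

**Information in moments.** Polynomial projection of the score goes back to Jarrett (1984) and Carron (2011). The closest work is Anonymous (2027), which proves a total-variation Gaussian limit for the whole moment vector in fixed dimension and deduces the risk of all decoders. That paper also uses drifts of Gram-preserving Markov kernels as witnesses of information loss. Our tangent fields are infinitesimal versions of those drifts, built for degree $P$ and capturing the entire loss.

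**High-dimensional moment tensors.** Mikulincer (2020) proves Gaussian approximation of off-diagonal moment tensors when $N\gg d^{2P-1}$. De & Kunisky (2026) study the thresholds for distinguishing such tensors from Gaussian ones. Wein (2023, Section 1.3.2) observes that random rank-$N$ tensors are already distinguishable when $N\ll d^P$. Our results hold down to $N\asymp d^{P-1}$, with the sharp constant, and use no Gaussian approximation of the memory.

**Identifiability and sharp transitions.** To leading order, $N_*$ is the generic symmetric tensor rank of Alexander & Hirschowitz (1995). Our lossless statement is a short consequence of the uniqueness theorem of Chiantini et al. (2017). Our contribution is the converse, which concerns fluctuations of order $N^{-1/2}$ and does not follow from a failure to recover records. All-or-nothing transitions are known for sparse signal recovery (Niles-Weed & Zadik, 2020). More data can hurt particular estimators (Nakkiran, 2019); here it hurts the Bayes decoder of the memory.

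**Tree expansions.** We borrow the use of tree polynomials from analyses of message passing (Bayati et al., 2015; Montanari & Wein, 2022; Jones & Pesenti, 2024). Bounding optimal inference by a recursion started at the truth is familiar from block models (Mossel & Xu, 2016). Our pruning argument resembles melonic reduction in tensor models (Bonzom et al., 2011). In our setting the observation map is deterministic and noiseless, and we prove the required calculus directly.

## 3 Information Retained at Each Context Length

### 3.1 Task, risk, and retained information

Let
$$W\sim\mathcal N(0,I_d),\qquad X_i\sim\mathcal N(0,I_d),\qquad Y_i=X_i^\top W+\varepsilon_i,\qquad i\le N,$$
with independent task, covariates, and errors. The error density $f$ is fixed, positive, and locally absolutely continuous, with mean zero and moments of every order. Its score $\psi=-f'/f$ satisfies $I_f=\mathbb E\psi^2<\infty$. Let $g_P$ be the $L^2(f)$ projection of $\psi$ onto polynomials of degree at most $P-1$, and put $J_P=\mathbb Eg_P^2$.

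The memory $\mathcal M_{P,N}$ consists of all mixed empirical moments of $(X,Y)$ through total degree $P$. Its Fisher information per record and coordinate is
$$J_{P,N,d}=\frac1{Nd}\,\mathbb E_w\Big|\mathbb E_w\Big[\sum_iX_i\psi(\varepsilon_i)\,\Big|\,\mathcal M_{P,N}\Big]\Big|^2. \tag{1}$$
At fixed $w$, the moments of $(X,Y)$ and of $(X,\varepsilon)$ determine each other, so (1) does not depend on $w$. Write
$$R^*_{P,N}=\inf_{\widehat W\ \mathcal M_{P,N}\text{-measurable}}\mathbb E|\widehat W-W|^2.$$
This is also the optimal risk for predicting $X_q^\top W$ at an independent Gaussian query.

### 3.2 A sharp critical length

**Theorem 3.1 (All-or-nothing retention).** *Fix $P\ge3$ and put $N_*=d^{P-1}/P!$. Let $d\to\infty$ with $N/N_*\to\alpha\in(0,\infty]$, $\alpha\ne1$. Define*
$$J(\alpha)=\begin{cases}I_f,&\alpha<1,\\ J_P,&\alpha>1.\end{cases}$$

1. *The information and the optimal risk satisfy $J_{P,N,d}\to J(\alpha)$ and $NR^*_{P,N}/d\to1/J(\alpha)$.*
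2. *Fix a compact $H\subset\mathbb R^s$. For any centers $w_d$ and linear isometries $O_d:\mathbb R^s\to\mathbb R^d$, the experiment observing $\mathcal M_{P,N}$ under $w=w_d+O_du/\sqrt N$, $u\in H$, converges in Le Cam distance to $\{\mathcal N(u,J(\alpha)^{-1}I_s):u\in H\}$.*
3. *Whenever $d\ge7$ and $N\le N_*$, the memory is exactly sufficient.*

**Why counting does not decide the question.** A dimension count shows that the memory cannot determine the prompt when $\alpha>1$. It says nothing about the task. Appending the $d$ coordinates of an efficient estimator would restore full-data risk at every length, while enlarging the memory by a vanishing fraction. The theorem shows that no function of the moments can stand in for those coordinates.

**Corollary 3.2 (More examples can raise the optimal risk).** *For $0<\eta<1$,*
$$\frac{R^*_{P,\lceil(1+\eta)N_*\rceil}}{R^*_{P,\lfloor(1-\eta)N_*\rfloor}}\longrightarrow\frac{1-\eta}{1+\eta}\cdot\frac{I_f}{J_P}.$$
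*Whenever $1<\alpha<I_f/J_P$, discarding records before aggregation strictly lowers the optimal risk for large $d$.*

This is immediate from part 1. For Laplace noise, $I_f/J_3=2$. The density within 5% of Gaussian in Anonymous (2027, Figure 1) has $I_f/J_4\approx13.5$. Corollary 3.3 of that paper makes $I_f/J_P$ arbitrarily large with an arbitrarily small relative change of the Gaussian density.

The Gram memory, $P=2$, has no such transition. Given the errors, reflect each column of the design across $\operatorname{span}(\mathbf 1,\varepsilon)\subset\mathbb R^N$. This preserves the design law and the Gram. Averaging over the reflection gives $J_{2,N,d}\to J_2$ as $N\to\infty$, whatever the dimension.

### 3.3 What the memory leaves undetermined

The loss persists even if every error is revealed. In the next statement the $\varepsilon_i$ are arbitrary *marks*: i.i.d. vectors of fixed dimension and fixed law, with all moments finite, independent of the Gaussian design. Let $\mathcal G$ be generated by $\varepsilon_1,\dots,\varepsilon_N$ and all mixed moments of $(X,\varepsilon)$ through degree $P$.

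**Theorem 3.3 (A central limit theorem conditional on the memory).** *Fix $P\ge3$. Let $a(\varepsilon)$ have unit $L^2$ norm and be orthogonal to all polynomials in $\varepsilon$ of degree at most $P-1$. For unit vectors $h\in\mathbb R^d$, put*
$$S=N^{-1/2}\sum_ia(\varepsilon_i)\langle h,X_i\rangle.$$
*If $d\to\infty$ and $\liminf N/N_*>1$, then $\mathbb E[S\mid\mathcal G]\to0$ in $L^2$, and*
$$\mathbb E[e^{\mathrm itS}\mid\mathcal G]\longrightarrow e^{-t^2/2}\quad\text{in }L^1,\qquad t\in\mathbb R.$$

**Corollary 3.4 (Single-index tasks).** *Let a real label $Y$ with all moments finite depend on $X$ through a fixed channel applied to $w^\top X$, where $|w|=1$. Suppose the score for $w$ is $X\ell(w^\top X,Y)$, with $\ell\in L^2$. In every unit direction $h\perp w$, the information per record in $\mathcal M_{P,N}$ tends to $\mathbb E\ell^2$ if $\alpha<1$. If $\alpha>1$, it tends to the squared norm of the projection of $\ell$ onto polynomials of degree at most $P-1$ in $(w^\top X,Y)$.*

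Section D derives Theorem 3.1 and Corollary 3.4.

## 4 The Moment Fiber and How to Move Along It

### 4.1 An exact tangent witness

Let $p_b$ be orthonormal polynomials of the mark, constructed in order of degree $|b|$, with $p_0=1$. Let $H_\gamma$ be the orthonormal Hermite polynomials on $\mathbb R^d$. Put
$$\phi=(p_bH_\gamma)_{\gamma\ne0,\ |b|+|\gamma|\le P}\in\mathbb R^M,\qquad T=N^{-1/2}\sum_i\phi(X_i,\varepsilon_i),\qquad A=\nabla_XT.$$
Then $M\sim d^P/P!$ and $\mathcal G=\sigma(T,\varepsilon)$. All derivatives act on $X\in\mathbb R^{N\times d}$ with the marks fixed.

Call a vector field $U$ *tangent* if, for each value of the marks, it is Lipschitz and compactly supported in $X$, and $AU=0$. Its Gaussian divergence is $\delta U=\langle X,U\rangle-\operatorname{div}U$. Integration by parts against smooth functions of $T$ gives
$$\mathbb E[\varphi(S)\,\delta U\mid\mathcal G]=\mathbb E[\varphi'(S)\langle U,\nabla S\rangle\mid\mathcal G] \tag{2}$$
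for bounded smooth $\varphi$ with bounded derivative.

**Proposition 4.1 (The residual score is nearly a tangent divergence).** *In the setting of Theorem 3.3, suppose also that $a(\varepsilon)$ has all moments finite. For every $\eta>0$ and all large $d$, there is a tangent field with*
$$\|S-\delta U\|_2\le\eta,\qquad\|\langle U,\nabla S\rangle-1\|_1\le\eta.$$

*Proof of Theorem 3.3.* Bounded functions minus their polynomial projections are dense among the permitted $a$. Replacing $a$ by $a'$ changes $S$ by $\|a-a'\|_2$ in $L^2$. We may therefore assume that $a$ has all moments finite.

Taking $\varphi=1$ in (2) gives $\|\mathbb E[S\mid\mathcal G]\|_2\le\eta$. For $\mathcal G$-measurable $Z$ with $|Z|\le1$, let $u(t)=\mathbb E[Ze^{\mathrm itS}]$. Equation (2) gives $|u'(t)+tu(t)|\le\eta(1+|t|)$. Hence $|u(t)-e^{-t^2/2}\mathbb EZ|\le C_t\eta$, uniformly in $Z$. Let $\eta\to0$. □

### 4.2 A contraction up to the critical length

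**Proof structure.** Put $\beta=N_*/N<1$. Polynomials indexed by trees have an explicit limiting inner product, and $A$ acts on them by adding or deleting a branch (Section B). These rules let us replace $X$ inside $S$ by a tree polynomial of squared norm $q_t$, at the cost of the divergence of an almost tangent field. Each replacement improves the next:
$$\frac{q_{t+1}}{1-q_{t+1}}=\frac{P\beta\,q_t^{P-1}}{1-q_t^P}\le\beta\,\frac{q_t}{1-q_t}. \tag{3}$$
The inequality follows from the arithmetic–geometric mean bound
$$\frac{1+q+\dots+q^{P-1}}P\ge q^{(P-1)/2}\ge q^{P-2},\qquad 0\le q\le1,\quad P\ge3.$$
Thus $q_t\to0$ for every $\beta<1$ (Section C).

Approximate tangency is not enough against a discontinuous decoder. Section A bounds the smallest singular value of $A$, again for every $\beta<1$, and uses it to make the field exactly tangent.

## 5 Discussion

A moment memory has two regimes. Up to its algebraic capacity, it is an encoding of the prompt. Just past that capacity, it is worth only its polynomial estimating equations, although it still constrains almost every coordinate of the data. The coefficient $J_P$ thus governs every length beyond the critical window, and a one-step correction of least squares is an asymptotically optimal decoder throughout that range.

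**Scope and next questions.** The degree and noise law are fixed as $d$ grows. We do not resolve the window $N=(1+o(1))N_*$ or give useful finite-dimensional rates. The lossless side assumes exact arithmetic and unrestricted computation. The lower bounds also apply to every rounded or randomly perturbed memory. Gaussian design is used essentially, and we do not know which other designs have an intermediate phase.

## References

J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 1995.

Anonymous. What does attention retain? Information loss and sufficient moments for in-context regression. Submission to *ICLR*, 2027.

S. Arora et al. Simple linear attention language models balance the recall-throughput tradeoff. *ICML*, 2024.

M. Bayati, M. Lelarge, and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*, 2015.

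V. Bonzom, R. Gurau, A. Riello, and V. Rivasseau. Critical behavior of colored tensor models in the large N limit. *Nuclear Physics B*, 2011.

J. Carron. On the incompleteness of the moment and correlation function hierarchy as probes of the lognormal field. *Astrophysical Journal*, 2011.

L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Transactions of the AMS*, 2017.

D. De and D. Kunisky. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803, 2026.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

R. Jarrett. Bounds and expansions for Fisher information when the moments are known. *Biometrika*, 1984.

C. Jones and L. Pesenti. Fourier analysis of iterative algorithms. arXiv:2404.07881, 2024.

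L. Le Cam and G. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Springer, 2000.

D. Mikulincer. A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. arXiv:2002.10846, 2020.

A. Montanari and A. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

E. Mossel and J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.

P. Nakkiran. More data can hurt for linear regression: Sample-wise double descent. arXiv:1912.07242, 2019.

J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. arXiv:2007.11138, 2020.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

A. Wein. Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*, 2023. arXiv:2211.05274.

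## A Conditioning of the Moment Map

Until the final step of Section C, $\beta=N_*/N$ lies in a fixed interval $[\beta_1,\beta_0]\subset(0,1)$, and all estimates are uniform over such $N$. Thus $N\asymp d^{P-1}$ and $M\sim\beta Nd$. We write $\|\cdot\|$ for operator norm and $\|\cdot\|_p$ for $L^p$ norm.

Write $A=(A_1,\dots,A_N)$, where $A_i=N^{-1/2}\nabla\phi(X_i,\varepsilon_i)$ is $M\times d$. Let $\phi_k=(p_bH_\gamma)_{|b|+|\gamma|\le k}$. We use three elementary facts.

- **(F1)** The identity $\partial_jH_\gamma=\sqrt{\gamma_j}H_{\gamma-e_j}$ gives $|\partial_v\phi_k|\le\sqrt k\,|v|\,|\phi_{k-1}|$ and $I\preceq N\,\mathbb EA_iA_i^\top\preceq PI$.
- **(F2)** For vector-valued polynomials of degree at most $P$ in one record, each $L^p$ norm is at most $C_p$ times the $L^2$ norm. This follows by expanding in the $p_b$ and applying Gaussian hypercontractivity. With (F1), it bounds every moment of $\|A_i\|$.
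- **(F3)** If $|x|\le3\sqrt d$ and $|e|\le\sqrt d$, then $|\phi_k(x,e)|\le Cd^{k/2}$. Indeed, the Hermite tensor of order $j$ is $\mathbb E(x+\mathrm iZ)^{\otimes j}$ for standard Gaussian $Z$.

**Lemma A.1 (A fourth-moment bound).** *If $\xi_1,\dots,\xi_N$ are symmetric $d\times d$ martingale differences with $\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\preceq vI$, then*
$$\mathbb E\operatorname{tr}\Big(\sum_i\xi_i\Big)^4\le8dN^2v^2+3\sum_i\mathbb E\operatorname{tr}\xi_i^4.$$

*Proof.* Cauchy–Schwarz gives
$$\operatorname{tr}(B+\xi)^4\le\operatorname{tr}B^4+4\operatorname{tr}B^3\xi+8\operatorname{tr}B^2\xi^2+3\operatorname{tr}\xi^4.$$
Apply this to successive partial sums $B$, which satisfy $\mathbb E\operatorname{tr}B^2\le Ndv$. □

**Lemma A.2 (Smallest singular value).** *With probability tending to one, $AA^\top\succeq(c/\log d)I$.*

*Proof.* Put $n=\lceil\sqrt{\beta_0}N\rceil$, $t=(\log d)^{-2}$, $\Gamma_1=\sum_{i\le n}A_iA_i^\top$, and $R=(\Gamma_1+tI)^{-1}$. Let $A_0$ come from a fresh record with covariate $x$, and set
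$$Q=A_0^\top RA_0,\qquad\bar Q=A_0^\top(\mathbb ER)A_0.$$
We show that $\|Q\|$ is bounded with high probability, and then use the remaining records.

*Concentration.* Let $R_{-i}$ omit record $i$, and put $B_i=A_0^\top R_{-i}A_i$. The Woodbury identity gives $Q=A_0^\top R_{-i}A_0-D_i$ with $0\preceq D_i\preceq B_iB_i^\top$. In particular, $D_i^2\preceq\|B_i\|_F^2B_iB_i^\top$.

Let $\mathbb E_i$ average over record $i$, and put $\kappa=P\|A_0\|^2/(Nt^2)$. By (F1), $\mathbb E_iB_iB_i^\top\preceq\kappa I$. By (F2),
$$\mathbb E_iD_i^2\preceq Cd\kappa^2I,\qquad\mathbb E_i\operatorname{tr}D_i^4\le C(d\kappa)^4.$$
Given $A_0$, the $i$th Doob martingale difference of $Q$ equals that of $-D_i$. Jensen's inequality and Lemma A.1 yield
$$\mathbb E\operatorname{tr}(Q-\bar Q)^4\le Ct^{-8}\big(d^3/N^2+d^4/N^3\big)\to0. \tag{4}$$

*Symmetry.* Identify $\mathbb R^M$ with the span of the coordinates of $\phi$. Let $\mathcal H$ be the subspace of homogeneous harmonic polynomials of degree $P$ in $x$. It is an irreducible $O(d)$ representation occurring once, and $\dim\mathcal H^\perp=O(d^{P-1})$. Since $\mathbb ER$ commutes with $O(d)$, it acts as a scalar $\varrho$ on $\mathcal H$ and preserves $\mathcal H^\perp$.

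For $E\in\{\mathcal H,\mathcal H^\perp\}$, put $A_E=\Pi_EA_0$. The matrix $A_E^\top A_E$ commutes with all orthogonal maps fixing $x$. It therefore has eigenvalue $|A_Ex|^2/|x|^2$ along $x$, and a single eigenvalue on $x^\perp$, determined by its trace.

For $E=\mathcal H$, the quantities $\|A_E\|_F^2$ and $|A_Ex|^2$ are constant multiples of $|x|^{2P-2}$ and $|x|^{2P}$. Their means are $P\dim\mathcal H/N$ and $P^2\dim\mathcal H/N$. The two eigenvalues are thus $P\beta+o_{\mathbb P}(1)$ and $P^2\beta+o_{\mathbb P}(1)$.

For $E=\mathcal H^\perp$, both quantities have bounded means. For the first, use (F1). For the second, write $x\cdot\nabla$ as the Hermite degree operator plus the Laplacian. The Laplacian sends each $p_bH_\gamma$ to a function of norm at most $P$. It vanishes unless $\gamma$ has a repeated index, so its squared Hilbert–Schmidt norm is $O(d^{P-1})$. Both eigenvalues are therefore $O_{\mathbb P}(1/d)$.

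Since $\|\mathbb ER\|\le1/t$, these facts and (4) give, in operator norm,
$$Q=\varrho\,A_{\mathcal H}^\top A_{\mathcal H}+o_{\mathbb P}(1). \tag{5}$$

*Dimension count.* The $n+1$ traces $\operatorname{tr}A_i^\top(R^{-1}+A_0A_0^\top)^{-1}A_i$, $0\le i\le n$, are exchangeable and sum to at most $M$. The trace with $i=0$ equals $\operatorname{tr}Q(I+Q)^{-1}$. Hence
$$\frac1d\,\mathbb E\operatorname{tr}Q(I+Q)^{-1}\le\frac M{(n+1)d}\le\sqrt{\beta_0}+o(1).$$
If $\varrho\to\infty$ along a subsequence, (5) would make the left side tend to one. So $\varrho$ is bounded, and $\mathbb P(\|Q\|>C_0)\to0$ for some constant $C_0$.

*The remaining records.* Condition on the first $n$ records. For $i>n$, let $\tilde A_i=A_i\mathbf 1\{\|A_i^\top RA_i\|\le C_0\}$. By (F1), (F2), and Cauchy–Schwarz, $\mathbb E\tilde A_i\tilde A_i^\top\succeq I/(2N)$, outside a set of conditioning values of probability $o(1)$.

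The matrices $Z_i=R^{1/2}\tilde A_i\tilde A_i^\top R^{1/2}/C_0$ lie between $0$ and $I$, so $\log\mathbb Ee^{-Z_i}\preceq-\frac12\mathbb EZ_i$. For independent symmetric matrices $\Xi_i$, Tropp (2012, Lemma 3.4) gives $\mathbb E\operatorname{tr}e^{\sum\Xi_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{\Xi_i}}$. Consequently,
$$\mathbb E\operatorname{tr}\exp\Big(\tfrac12\sum_{i>n}\mathbb EZ_i-\sum_{i>n}Z_i\Big)\le M.$$
With conditional probability at least $1-1/M$, the exponent is at most $2\log M$. Conjugating by $R^{-1/2}$ gives
$$\sum_{i>n}A_iA_i^\top\succeq\frac{N-n}{4N}I-2C_0(\log M)(\Gamma_1+tI).$$
Move the $\Gamma_1$ term to the left and use $t\log M\to0$. □

**Lemma A.3 (Exact correction).** *There is a cutoff $\chi\in[0,1]$ with $\mathbb P(\chi=1)\to1$ and the following property. If $V$ is a square-integrable field, polynomial in $X$ of degree at most $D$, then $U=\chi(V-A^+AV)$ is tangent, where $A^+=A^\top(AA^\top)^{-1}$. Moreover,*
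$$\|U-\chi V\|_2+\|\delta U-\chi\,\delta V\|_2\le d^{-1/4}\|V\|_2+C\sqrt{D+P}\,(\log d)\,\|AV\|_2.$$

*Proof.* Let $\Phi$ have columns $N^{-1/2}\phi_{P-2}(X_i,\varepsilon_i)$. Let $\Omega$ be the event that
$$\max_i|\varepsilon_i|\le\sqrt d,\qquad\max_i|X_i|\le2\sqrt d,\qquad\|\Phi\|\le2,\qquad AA^\top\succeq(c/\log d)I.$$
Its probability tends to one. For the third condition, truncate each record by the first two. The summands of $\Phi\Phi^\top$ then have norm $O(1/d)$ and total mean at most $I$, so the matrix Chernoff bound applies (Tropp, 2012, Theorem 1.1).

For fixed marks, put $\chi=(1-d^{-1/4}\operatorname{dist}(X,\Omega_\varepsilon))_+$, using Euclidean distance to the section of $\Omega$. Set $\chi=0$ if the section is empty. By (F1) and (F3), $A$ and $\Phi$ are $Cd^{-1/2}$-Lipschitz in operator norm on $\{\max_i|X_i|\le3\sqrt d\}$. On the support of $\chi$, therefore, $\|\Phi\|\le3$ and $\|(AA^\top)^{-1}\|\le C\log d$. In particular, $U$ is tangent.

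On the same support, with $j$ ranging over all $Nd$ coordinates,
$$\sum_j|(\partial_jA)u|^2\le C|u|^2,\qquad\sum_j|(\partial_jA)^\top\theta|^2\le P^2\|\Phi\|^2|\theta|^2.$$
The first bound holds because each of the $d$ derivatives of $A_i$ has norm $O(d^{-1/2})$. For the second, expand the second derivatives of $\theta^\top\phi$ in $\phi_{P-2}$; their squared $L^2$ norms sum to at most $P^2|\theta|^2$.

Put $e=AV$ and use
$$\partial A^+=-A^+(\partial A)A^++(I-A^+A)(\partial A)^\top(AA^\top)^{-1}.$$
This gives $|A^+e|+\|\nabla(A^+e)\|_F\le C(\log d)(|e|+\|\nabla e\|_F)$. Hermite expansion gives $\mathbb E\|\nabla e\|_F^2\le(D+P)\mathbb E|e|^2$. Finally,
$$\delta U-\chi\,\delta V=-\langle\nabla\chi,V\rangle-\delta(\chi A^+e).$$
Apply $\mathbb E(\delta Z)^2\le\mathbb E|Z|^2+\mathbb E\|\nabla Z\|_F^2$ (Nualart, 2006, Proposition 1.3.1) to $Z=\chi A^+e$. □

## B Tree Polynomials

### B.1 Trees and their inner product

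Put $r=P-1$. For arrays in $\mathbb R^{N\times d}$, define
$$G(u_1\cdots u_r;v_1\cdots v_P)_i=\frac1{r!\,P!\,N}\sum_{j=1}^N\sum_{\pi\in\mathfrak S_P}\Big(\prod_{k=1}^r\langle u_{k,i},v_{\pi(k),j}\rangle\Big)v_{\pi(P),j}. \tag{6}$$
Equivalently, form the symmetric tensor $\theta=(NP!)^{-1/2}\sum_j\operatorname{Sym}(v_{1,j}\otimes\dots\otimes v_{P,j})$ and return $P(NP!)^{-1/2}\theta(u_{1,i},\dots,u_{r,i},\cdot)$. The map is symmetric and multilinear in each group of arguments, so we write each group as a commutative product.

A *tree* is a formal expression built by $G$ from leaves $\mathsf x$ and $\mathsf y$. Each occurrence of $G$ is a *node*, with $r$ left and $P$ right children. Define an inner product on the span of trees recursively. The two leaves are orthonormal and orthogonal to all other trees, and
$$\langle G(\omega;\theta),G(\omega';\theta')\rangle=P\beta\,\langle\omega,\omega'\rangle\langle\theta,\theta'\rangle,\qquad\langle u_1\cdots u_k,u_1'\cdots u_k'\rangle=\frac{\operatorname{per}(\langle u_i,u_j'\rangle)}{k!}. \tag{7}$$
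Here $\operatorname{per}$ is the permanent, so the second formula is the usual inner product on symmetric tensors. Its norm satisfies $|\omega\omega'|\le|\omega||\omega'|$.

Evaluate $\mathsf x$ at $X$ and $\mathsf y$ at an independent copy $X'$. With $a$ as in Proposition 4.1, set
$$F(\tau)=N^{-1/2}\sum_ia(\varepsilon_i)\,{:}\langle h,\tau(X,X')_i\rangle{:}\,,\qquad\text{so that }F(\mathsf x)=S.$$
Colons denote Wick ordering, which replaces each monomial by the corresponding product of monic Hermite polynomials. We use two standard rules (Janson, 1997, Chapter 3). The expected product of two Wick monomials is a sum over bijections between their factors. Their product is a sum over partial matchings between their factors, with the unmatched factors Wick ordered. In both rules, a matched pair contributes its covariance.

Put $K=\lceil(\log\log d)^2\rceil$. A linear combination of trees is *moderate* if each tree has $O(K)$ nodes and the absolute coefficients sum to $K^{O(1)}$. All combinatorial factors below are then at most $(CK)^{CK}=d^{o(1)}$.

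### B.2 Diagrams

A *diagram* has vertices carrying legs, each colored $\mathsf x$ or $\mathsf y$. Some legs are paired into edges, with loops allowed, and the rest are open. To evaluate it, assign a row index to each vertex and put that row of $X$ or $X'$ on each of its legs. Take inner products along edges, and with $h$ at open legs. Then Wick order and sum over all assignments. We allow at most two vertex weights, of the form $a(\varepsilon_i)$ or $p_b(\varepsilon_i)$.

In the expected product of two diagrams, a bijection of legs identifies vertices and joins edges into cycles and paths. Each vertex class contributes at most $N$, each cycle contributes $d$, and each path contributes $|h|^2=1$. Every cycle uses an edge from each diagram. If every vertex has a leg, every class contains a vertex from each diagram. Hence a diagram with $v$ vertices, $e$ edges, and $O(K)$ legs satisfies
$$\|\text{value}\|_2^2\le d^{o(1)}N^vd^e. \tag{8}$$
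A legless vertex costs at most one extra factor $N$ in (8). It costs nothing if it carries all the weights and their product is centered, because it then factors out as a centered i.i.d. sum.

Choosing one permutation in (6) at every node gives an *ordered tree*. Each node then has $r$ left–right pairs of children and one further right child, its *value*. Its diagram is built as follows.

- The whole tree is evaluated at a root vertex, which carries the weight $a$.
- A node $\nu$ evaluated at vertex $i_\nu$ creates a vertex $j_\nu$. Its left children are evaluated at $i_\nu$ and its right children at $j_\nu$.
- A leaf is a leg at the vertex where it is evaluated.
- The *exit leg* of a leaf is itself, and that of a node is the exit leg of its value. The exit legs of paired children form an edge. The exit leg of the whole tree is open.

A tree with $n$ nodes has $n+1$ vertices and $rn$ edges. Its prefactor in $F$ is $(r!P!)^{-n}N^{-n-1/2}$. We need two observations.

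**(T1)** A subtree evaluated at $i$ puts one leg at $i$ if it is a leaf, and at least $r\ge2$ legs otherwise. Thus $j_\nu$ has at least $P$ legs, with equality exactly when all right children of $\nu$ are leaves.

**(T2)** All children of $\nu$ are leaves exactly when $j_\nu$ has $P$ legs and sends $r$ edges to a common vertex. That vertex is then $i_\nu$, and the remaining leg is the value leg.

To verify (T2), suppose $j_\nu$ has $P$ legs. Its $k$th paired leg is joined to $i_\nu$ if the $k$th left child is a leaf, and otherwise to a vertex created inside that child. Its value leg is open, or is joined to a subtree paired with one containing $\nu$. Paired subtrees use disjoint sets of vertices. So only $i_\nu$ can receive two edges from $j_\nu$, and it receives one for each left child that is a leaf.

**Lemma B.1 (Trees have the claimed geometry).** *For moderate $\tau,\tau'$,*
$$\mathbb EF(\tau)F(\tau')=\langle\tau,\tau'\rangle+O(d^{-1+o(1)}).$$

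*Proof.* Consider two ordered trees. The expectation vanishes unless they have the same number $n$ of nodes. Since $\mathbb Ea=0$ and $\mathbb Ea^2=1$, averaging over the marks identifies the two roots.

A color-preserving bijection has at most $n+1$ vertex classes and $rn$ cycles. It attains both bounds exactly when it is an isomorphism of rooted diagrams. It then contributes $\{(r!P!)^{-2}d^r/N\}^n$. Every other bijection loses a factor of at least $d$.

Ignoring colors, we claim that every such isomorphism comes from a tree isomorphism, which permutes the $r$ pairs at each node and preserves values. Choose a node $\nu$ whose children are all leaves. By (T2), $j_\nu$ is mapped to the vertex of another such node, with pairs sent to pairs and value to value. Replace both nodes by leaves. In each diagram, this deletes the created vertex and its $r$ paired edges, and moves the value leg to the common neighbor. The smaller diagrams remain isomorphic, with the new leaves matched. Induction proves the claim, and the converse is immediate.

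It remains to count color-preserving tree isomorphisms. At the top nodes, sum over the two permutations in (6) and the permutation of pairs. Since $d^r/N=\beta P!$, induction gives
$$(r!P!)^{-2}\cdot\beta P!\cdot P!\,\operatorname{per}(\langle u_k,u_l'\rangle)\operatorname{per}(\langle v_k,v_l'\rangle),$$
which is (7). □

### B.3 The Jacobian acting on trees

A *context* $\mathsf c$ is a tree with one leaf replaced by a hole $\square$ and all other leaves $\mathsf x$. Write $\mathsf c[u]$ for the result of filling the hole with $u$. Define a field $V_{\mathsf c}(X,\varepsilon)$ by
$$\langle V_{\mathsf c},X'\rangle=F(\mathsf c[\mathsf y]).$$

Put $\mathsf s=\mathsf y^P$. If the hole lies in a right group of the form $\mathsf x^r\square$, let $\partial\mathsf c$ be the tree obtained by replacing that group by $\mathsf s$. Otherwise let $\partial\mathsf c=0$. Define
$$\mathcal R\mathsf c=\mathsf c[G(\mathsf x^r;\mathsf s)]+\partial\mathsf c,$$
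and extend all these definitions linearly.

**Lemma B.2 (Divergence and tangency).** *For a moderate combination $\mathsf c$ of contexts,*

1. *$\delta V_{\mathsf c}=F(\mathsf c[\mathsf x])$ and $\|V_{\mathsf c}\|_2\le d^{o(1)}$;*
2. *$\|AV_{\mathsf c}\|_2\le|\mathcal R\mathsf c|+d^{-1/2+o(1)}$;*
3. *$\langle V_{\mathsf c},\nabla S\rangle-\langle\mathsf c[\mathsf x],\mathsf x\rangle\to0$ in $L^2$.*

*Proof.* The Hermite recurrence gives $\delta({:}v{:})={:}\langle X,v\rangle{:}$ for every polynomial field $v$. Also $\|V_{\mathsf c}\|_2=\|F(\mathsf c[\mathsf y])\|_2$, which is bounded by (8). This proves part 1.

For part 2, split $T$ into its finitely many blocks $(b,k)$, with $k\ge1$ and $|b|+k\le P$. Such a block is isometric to the symmetric tensor $(Nk!)^{-1/2}\sum_jp_b(\varepsilon_j)\,{:}X_j^{\otimes k}{:}$. The tensor $\theta_k'=(Nk!)^{-1/2}\sum_l{:}X_l'^{\otimes k}{:}$ is isotropic and independent of $(X,\varepsilon)$. The corresponding block of $AV_{\mathsf c}$ therefore has the same $L^2$ norm as its inner product with $\theta_k'$, namely
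$$\frac k{k!\,N}\sum_{j,l}p_b(\varepsilon_j)\,\big\langle{:}\langle X_l',X_j\rangle^{k-1}X_l'{:}\,,\ V_{\mathsf c,j}\big\rangle. \tag{9}$$

Take one ordered context with $n$ nodes, and let $j$ denote the vertex of its hole. In (9), the hole's leg moves to a new vertex $l$, and $k-1$ new edges join $l$ to $j$. Apply the Wick product rule. Consider a term that matches $\kappa$ of the new legs at $j$ with old legs, thereby merging $\mu$ other vertices with $j$. Each match removes one edge. No cycle closes, since every new edge has a $\mathsf y$ end.

The resulting diagram has $n+2-\mu$ vertices and $rn+k-1-\kappa$ edges, with prefactor at most $N^{-n-3/2}$. Only the merged vertex can be legless. If it has a leg, (8) bounds the squared norm of the term by
$$d^{\,k-P-\kappa+o(1)}N^{-\mu}.$$
This is at most $d^{-1+o(1)}$ unless $k=P$ and $\kappa=0$. Those exceptional terms sum to $F(\mathsf c[G(\mathsf x^r;\mathsf s)])$.

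If the merged vertex is legless, then $\kappa=k-1$, and the bound becomes $d^{o(1)}N^{-\mu}$. Only $\mu=0$ matters, and there are two cases.

- If $j$ is the root, its weight $ap_b$ is centered, because $|b|\le P-1$. The bound improves to $d^{o(1)}/N$.
- Otherwise $j$ has at least $r$ old legs by (T1), all of them matched. This forces $k=P$ and places the hole in a right group $\mathsf x^r\square$. In the tensor form of (6), the $r!$ matchings replace that group's tensor by $P(NP!)^{-1}\cdot N\cdot r!\,\theta_P'=\theta_P'$. These terms sum to $F(\partial\mathsf c)$.

Thus, up to $d^{-1/2+o(1)}$ in $L^2$, expression (9) equals $F(\mathcal R\mathsf c)$ for $k=P$ and vanishes for all other blocks. Lemma B.1 gives part 2.

For part 3, $\nabla S$ has rows $N^{-1/2}a(\varepsilon_i)h$. The trivial context $\square$ contributes $N^{-1}\sum_ia(\varepsilon_i)^2=1+O_{L^2}(N^{-1/2})$, and its coefficient in $\mathsf c$ is $\langle\mathsf c[\mathsf x],\mathsf x\rangle$. In any other context, the hole's vertex keeps a leg by (T1). Filling the hole with $\nabla S$ gives prefactor at most $N^{-n-1}$, with $n+1$ vertices and at most $rn$ edges. By (8), the squared norm is at most $d^{o(1)}/N$. □

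## C Construction of the Tangent Witness

**Lemma C.1 (Contraction).** *For each fixed integer $t\ge1$, there is a moderate combination $\mathsf c$ of contexts such that $m_t=\mathsf x-\mathsf c[\mathsf x]$ satisfies*
$$|m_t|^2=\langle m_t,\mathsf x\rangle=q_t\le\frac{P\beta_0^t}{(1-\sqrt{\beta_0})^2},\qquad|\mathcal R\mathsf c|=O(\beta_0^{K/2}).$$

*Proof.* Call a tree *plain* if all its leaves are $\mathsf x$. Call a combination of trees, or of products of trees, *admissible* if it is plain, moderate, and bounded in norm.

Put $\mathcal D\mathsf c=\mathsf c[\mathsf x]-\mathcal R\mathsf c$. Write $u\equiv u'$ if
$$u-u'=\mathcal D\mathsf c+e,$$
where $\mathsf c$ is moderate and $e$ is a combination of nonplain trees with $|e|=O(\beta_0^{K/2})$. For combinations of $P$-fold products, write $\theta\equiv\theta'$ if $G(\omega;\theta)\equiv G(\omega;\theta')$ for every admissible $\omega$.

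Let $u\equiv0$, and let $\omega,\omega',\theta$ be admissible with $r-1$, $r$, and $P$ factors respectively. Then
$$\mathsf x\equiv G(\mathsf x^r;\mathsf s),\qquad G(u\omega;\theta)\equiv0,\qquad u\omega'\equiv\langle u,\mathsf x\rangle\langle\omega',\mathsf x^r\rangle\,\mathsf s. \tag{10}$$
The first rule is $\mathcal D\square$. For the other two, insert the contexts representing $u$ as a left or right child of a new node. Insertion commutes with $\mathcal D$, except when the trivial context completes a right group $\mathsf x^r\square$. That case has coefficient $\langle u,\mathsf x\rangle\langle\omega',\mathsf x^r\rangle$ and produces the term $\mathsf s$. By (7), insertion multiplies $|e|$ by a bounded factor.

*Initialization.* Define $L\theta=\mathsf x^r\,G(\mathsf x^r;\theta)$. Since $G(\cdot\,;\cdot)$ is orthogonal to $\mathsf x$, (7) gives $|L\theta|^2=\beta|\theta|^2$. Put
$$m_0=\mathsf x,\qquad\theta_0=\sum_{k=0}^{K-1}(-L)^k\mathsf x^P.$$
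Then $\theta_0$ is admissible, with $|\theta_0|\le(1-\sqrt{\beta_0})^{-1}$. Directly from the definitions,
$$\mathcal D\,G\big(\omega;L^k(\mathsf x^r\square)\big)=G\big(\omega;L^k(\mathsf x^P-L\mathsf s-\mathsf s)\big).$$
The alternating sum over $k<K$ telescopes to $G(\omega;\theta_0-\mathsf s+(-L)^K\mathsf s)$. The last term is nonplain and $|L^K\mathsf s|=\beta^{K/2}$. Hence $\theta_0\equiv\mathsf s$.

*Iteration.* Suppose $m_t\equiv\mathsf x$ and $\theta_t\equiv\mathsf s$, with both admissible. Set $z=G(m_t^r;\theta_t)$ and $q=q_{t+1}=|z|^2/(1+|z|^2)$. Define
$$m_{t+1}=q\mathsf x+(1-q)z,\qquad\theta_{t+1}=\frac{\mathsf x^P-m_{t+1}^P}{1-q^P}.$$
Since $|z|$ is bounded, $q$ is bounded away from one, and both elements are admissible.

Factor $m_t-\mathsf x$ out of $m_t^r-\mathsf x^r$ and apply (10):
$$z\equiv G(\mathsf x^r;\theta_t)\equiv G(\mathsf x^r;\mathsf s)\equiv\mathsf x.$$
Thus $m_{t+1}\equiv\mathsf x$. Because $z\perp\mathsf x$, we have $\langle m_{t+1},\mathsf x\rangle=q$ and $|m_{t+1}|^2=q^2+(1-q)^2|z|^2=q$. The third rule in (10) now gives
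$$\mathsf x^P-m_{t+1}^P=\sum_{j=0}^r(\mathsf x-m_{t+1})\,\mathsf x^{r-j}m_{t+1}^j\equiv(1-q)\sum_{j=0}^rq^j\,\mathsf s=(1-q^P)\,\mathsf s.$$
So $\theta_{t+1}\equiv\mathsf s$. Also $|\mathsf x^P-m_{t+1}^P|^2=1-q^P$, whence $|\theta_{t+1}|^2=1/(1-q^P)$.

By (7), recursion (3) holds for $t\ge1$, starting from $q_1/(1-q_1)=P\beta|\theta_0|^2$. This proves the bound on $q_t$. Finally, write $\mathsf x-m_t=\mathsf c[\mathsf x]-\mathcal R\mathsf c+e$. Separating plain from nonplain trees gives $\mathsf c[\mathsf x]=\mathsf x-m_t$ and $\mathcal R\mathsf c=e$. □

*Proof of Proposition 4.1.* First let $\beta\in[\beta_1,\beta_0]$. Take $\mathsf c$ from Lemma C.1 and apply Lemma A.3 to $V=V_{\mathsf c}$, which has degree $O(K)$. By Lemma B.2, the correction error is at most
$$d^{-1/4+o(1)}+C_t\sqrt K(\log d)\big(\beta_0^{K/2}+d^{-1/2+o(1)}\big)=o(1).$$
Therefore $S-\delta U=(1-\chi)S+\chi F(m_t)+o_{L^2}(1)$. Since $S$ is bounded in $L^4$, Lemma B.1 gives
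$$\|S-\delta U\|_2\le\sqrt{q_t}+o(1).$$
Since $\|\nabla S\|_2=1$, part 3 of Lemma B.2 gives $\langle U,\nabla S\rangle=1-q_t+o_{L^1}(1)$. A sufficiently large fixed $t$ proves both bounds.

In general, fix $\alpha_0>1$ with $N\ge n_0:=\lceil\alpha_0N_*\rceil$ for large $d$. Split the records into groups with sizes $N_g\in[n_0,2n_0)$. Construct $S_g$ and $U_g$ within each group, and put $w_g=\sqrt{N_g/N}$. The field $U=\bigoplus_gw_gU_g$ preserves each group's moments, so it is tangent. Moreover,
$$S-\delta U=\sum_gw_g(S_g-\delta U_g),\qquad\langle U,\nabla S\rangle=\sum_gw_g^2\langle U_g,\nabla S_g\rangle.$$
The first sum has independent centered terms, and $\sum_gw_g^2=1$. Both bounds carry over. □

## D Proofs of the Statistical Statements

### D.1 Exact sufficiency

Chiantini et al. (2017, Theorem 1.1) prove the following. If $P\ge3$, $d\ge7$, and $N<\binom{d+P-1}P/d$, then a general tensor $\sum_{i\le N}x_i^{\otimes P}$, with $x_i\in\mathbb C^d$, determines its summands up to order. Here "general" excludes a proper algebraic set of tuples, whose real points are Lebesgue-null.

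The condition holds when $N\le N_*$. The degree-$P$ design moments then determine the $X_i$ almost surely, up to order and signs. The first moment fixes the signs, since almost surely no nonempty subset of the $X_i$ sums to zero.

A nonzero polynomial has a null zero set, so the vectors $(X_i^\gamma)_{|\gamma|\le P-1}$ are almost surely linearly independent whenever $N\le\binom{d+P-1}{P-1}$. The moments $\sum_iY_iX_i^\gamma$ therefore determine the labels. The memory determines the unordered prompt, which is sufficient. This proves part 3 of Theorem 3.1, using no property of the labels.

### D.2 Information and Bayes risk

For $\alpha<1$, sufficiency gives $J_{P,N,d}=I_f$. For $\alpha>1$, write $\psi=g_P+a$. The vector $\sum_iX_ig_P(\varepsilon_i)$ is memory-measurable at fixed $w$, and is uncorrelated with $\sum_iX_ia(\varepsilon_i)$. By rotation invariance, for any unit $h$,
$$J_{P,N,d}=J_P+\Big\|\mathbb E\Big[N^{-1/2}\sum_ia(\varepsilon_i)\langle h,X_i\rangle\,\Big|\,\mathcal M_{P,N}\Big]\Big\|_2^2.$$
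Since $\mathcal M_{P,N}\subset\mathcal G$, Theorem 3.3 makes the last term tend to zero.

The same argument proves Corollary 3.4. Take the mark to be $(w^\top X,Y)$ and the design to be the independent component of $X$ orthogonal to $w$.

**Lower bound.** We use the van Trees argument (Gill & Levit, 1995). Let $\Psi=\sum_iX_i\psi(\varepsilon_i)$. For a bounded memory-measurable $\widehat W$, integration by parts in $w$ gives
$$d=\mathbb E\langle\widehat W-W,\Psi-W\rangle.$$
We may replace $\Psi$ by $\mathbb E[\Psi\mid W,\mathcal M_{P,N}]$, which is uncorrelated with $W$. Cauchy–Schwarz and truncation give $R^*_{P,N}\ge d/(NJ_{P,N,d}+1)$.

**Upper bound.** Let $g$ be a polynomial or a smooth compactly supported function, with $c_g=\mathbb Eg'=\mathbb Eg\psi\ne0$. Let $\widetilde W$ be the least-squares estimator, and put
$$\widehat W=\widetilde W+\frac1{c_gN}\sum_iX_i\,g(Y_i-X_i^\top\widetilde W).$$
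Write $e=\widetilde W-W=(X^\top X)^{-1}X^\top\varepsilon$. Since $N\ge cd^2$, the Wishart matrix $X^\top X/N$ and its inverse have operator norms bounded in every fixed $L^p$. The Marcinkiewicz–Zygmund inequality, conditional on $X$, then bounds both $e$ and $X_i^\top e$ by $O(\sqrt{d/N})$ in every fixed $L^p$. Taylor expansion gives
$$\widehat W-W=\frac{X^\top g(\varepsilon)}{c_gN}+\Big(I-\frac1{c_gN}\sum_ig'(\varepsilon_i)X_iX_i^\top\Big)e+\frac{X^\top\rho}{c_gN},\qquad\|\rho_i\|_4=O(d/N).$$
The last term is $O(d/N)$ in $L^2$. By Lemma A.1, the operator norm of the matrix in the middle term has fourth moment $O(d^3/N^2+d^4/N^3)=o(1)$. Hence
$$\frac Nd\,\mathbb E|\widehat W-W|^2\longrightarrow\frac{\mathbb Eg^2}{c_g^2}.$$

For $g=g_P$, the estimator uses only degree-$P$ moments and the limit is $1/J_P$. When $\alpha<1$, every choice of $g$ is memory-measurable by Section D.1. Letting $g\to\psi$ in $L^2(f)$ gives $1/I_f$. This completes part 1 of Theorem 3.1.

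### D.3 Local experiments

Work under $w=w_d$, and let $L_u$ be the full-data likelihood ratio at $u$. It depends only on the $s$-dimensional covariates $O_d^\top X_i$ and the errors. Fixed-dimensional local asymptotic normality therefore applies (Anonymous, 2027, Section L.2). The ratios $L_u$ are uniformly integrable, and
$$\log L_u=u^\top\Delta-\tfrac12I_f|u|^2+o_{\mathbb P}(1),\qquad\Delta=N^{-1/2}\sum_iO_d^\top X_i\,\psi(\varepsilon_i).$$
For $\alpha<1$, these are also the likelihood ratios of the memory.

For $\alpha>1$, define $\Delta_P$ in the same way with $g_P$ in place of $\psi$. It is memory-measurable and converges in law to $\mathcal N(0,J_PI_s)$. By Theorem 3.3, the conditional law of $u^\top(\Delta-\Delta_P)$ given the memory converges weakly, in probability, to $\mathcal N(0,(I_f-J_P)|u|^2)$.

Apply this to translates of the bounded Lipschitz function $\min(e^x,B)$, and let $B\to\infty$ using uniform integrability. The memory's likelihood ratio satisfies
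$$\mathbb E[L_u\mid\mathcal M_{P,N}]=\exp\big(u^\top\Delta_P-\tfrac12J_P|u|^2\big)+o_{\mathbb P}(1).$$

In both regimes, the memory is thus locally asymptotically normal with information $J(\alpha)I_s$. Its restrictions to finite parameter sets converge in Le Cam distance (Le Cam & Yang, 2000). The Hellinger bound and data processing make its laws $\frac12\sqrt{I_f}$-Lipschitz in $u$ in total variation, uniformly in $N$ and $d$. The Gaussian limits satisfy the same bound. Approximating $H$ by finite nets proves part 2 of Theorem 3.1. □
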